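# Computing Upward-Closed Sets of Words by Shrinking Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upward-closed set of words can be computed, as a minimal basis or as a minimal quasi-ordered automaton, from an oracle that tells which ideals it meets. We prove this theorem of Goubault-Larrecq and Aristote by a single induction on regular expressions, adapted from Murthy and Russell's proof of Higman's lemma. The algorithm never tests a hypothesis, so it needs neither automata learning nor intersections of ideals.

The proof uses no result about well quasi-orders. Higman's lemma for finite alphabets and the decomposition of downward-closed languages into products both follow from it.

**Keywords:** well quasi-orders, Valk-Jantzen lemma, subword ordering, Higman's lemma

## 1 Introduction

#### The Valk-Jantzen lemma for words

In 1985, Valk and Jantzen [12] showed how to compute the minimal elements of an upward-closed subset of $\mathbb N^k$ by asking whether it meets boxes $\{x \mid \forall i,\ x_i<z_i\}$, where some bounds $z_i$ may be infinite. Goubault-Larrecq [5] extended this to a large class of well quasi-orders, including words. Aristote [4] later derived the case of words from Angluin's $L^*$ algorithm [3], with an automaton as output.

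Let $(\Sigma,\preceq)$ be a finite quasi-ordered alphabet. Write $u\le v$ when $u$ is a *subsequence* of $v$, that is, when $u$ is obtained from $v$ by erasing letters. The *subword ordering* also takes $\preceq$ into account: $\sigma_1\cdots\sigma_n\preceq_* v$ when $v$ has a subsequence $\tau_1\cdots\tau_n$ with $\sigma_i\preceq\tau_i$ for all $i$. Both relations are decidable and compatible with concatenation, and $u\le v$ implies $u\preceq_* v$.

The closures ${\uparrow}$ and ${\downarrow}$ refer to $\preceq$ on letters and to $\preceq_*$ on words. A *basis* of an upward-closed set $U$ is a set $B$ with $U={\uparrow}B$. It is *minimal* if no proper subset of it is a basis.

A *$*$-product* is a finite, possibly empty, concatenation of expressions of two kinds:

- $\sigma^?$ with $\sigma\in\Sigma$, denoting $\{\varepsilon\}\cup\{\tau\in\Sigma\mid\tau\preceq\sigma\}$;
- $\Gamma^*$ with $\Gamma\subseteq\Sigma$ non-empty and downward-closed.

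These expressions describe the ideals of $(\Sigma^*,\preceq_*)$ [6], although we will not need that fact.

Following [4], a *quasi-ordered automaton* is a complete deterministic finite automaton (DFA) $(Q,q_0,\delta,F)$ with a quasi-order $\sqsubseteq$ on $Q$ such that:

1. $F$ is upward-closed;
2. $q\sqsubseteq\delta(\sigma,q)$ for all $\sigma$ and $q$;
3. $\delta(\sigma,q)\sqsubseteq\delta(\sigma',q')$ whenever $\sigma\preceq\sigma'$ and $q\sqsubseteq q'$.

The *minimal* quasi-ordered automaton of $U$ is its minimal DFA, with states ordered by inclusion of the languages they accept.

**Theorem 1** ([5, Theorem 2], [4, Corollary 3 and Theorem 10]). *Let $(\Sigma,\preceq)$ be a finite quasi-ordered alphabet and let $U\subseteq\Sigma^*$ be upward-closed. From an oracle telling whether $U$ meets a given $*$-product, one can compute*

- *(a) a minimal finite basis of $U$, and*
- *(b) the minimal quasi-ordered automaton recognizing $U$.*

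Membership queries alone would not suffice. Mousawi, San Pietro and Zilles [10] study this and other query models for upward-closed languages.

#### Structure and contributions

Our contribution is a short and self-contained proof of Theorem 1. Section 2 reviews the earlier proofs and what they rely on. The new proof consists of a recursive procedure (Section 3) and the translation of its queries and output (Section 4). Section 5 draws consequences, including the version for finitely generated monoids.

The combinatorial ingredients are old. Lemma 3 is the classical greedy matching of a subsequence. Well-founded induction on regular expressions of this shape is the method of Murthy and Russell's constructive proof of Higman's lemma [11]. We add the observation that this descent already proves Theorem 1 when it is run against the oracle, with each expression choosing its own word of $U$. We have not found that observation in the literature.

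## 2 Proofs by testing hypotheses

The earlier proofs maintain a hypothesis for $U$ and improve it until it passes an equivalence test. Van Leeuwen [9] and Abdulla and Mayr [2] use this scheme with queries about arbitrary regular languages. When only $*$-products may be queried, the test takes more work.

In Goubault-Larrecq's proof, recalled in [4, §2], the hypothesis is a growing finite set $B\subseteq U$. The test writes the complement of ${\uparrow}B$ as a union of $*$-products and queries each of them. This requires one construction for complementing each ${\uparrow}b$ and another for intersecting $*$-products [6, Lemmas 4.14 and 4.16]. The loop stops by Higman's lemma [7], which says that $U$ has a finite basis.

In Aristote's proof, the hypothesis is an automaton supplied by $L^*$. One checks that its language is upward-closed, extracting a counterexample if it is not. One then uses the structure of minimal quasi-ordered automata to test the two inclusions along two families of paths. The loop stops because $L^*$ is correct and $U$ is regular, the latter again by Higman's lemma.

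One could also search blindly for a finite $B\subseteq U$ and finitely many $*$-products disjoint from $U$ that, together with ${\uparrow}B$, cover $\Sigma^*$. This moves the work into the termination argument. That argument needs Higman's lemma and also the theorem that every downward-closed language is a finite union of $*$-products [8, 1].

Each of these proofs thus combines Higman's lemma with a separate decomposition of the complement of a whole hypothesis. Below, one induction replaces both, and only one word is handled at a time.

## 3 Shrinking stars

In this section $\Sigma$ is an alphabet of $k$ letters, and the quasi-order $\preceq$ plays no role.

**Definition 2.** A *pattern* is an expression $P=A_1\cdots A_n$, with $n\ge0$, in which each $A_i$ is either a letter or a *star* $\Gamma^*$. Here $\Gamma$ is any subset of $\Sigma$, and $\emptyset^*=\{\varepsilon\}$. The *rank* of $P$ is $(r_k,\dots,r_0)\in\mathbb N^{k+1}$, where $r_s$ counts the occurrences of stars $\Gamma^*$ with $|\Gamma|=s$.

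Ranks are compared lexicographically, which is a well-founded order. We also write $P$ for the language that the pattern denotes.

For a word $u=c_1\cdots c_m\in\Gamma^*$ and $1\le j\le m$, define the pattern

$$G_j(\Gamma,u)\;=\;(\Gamma\setminus\{c_1\})^*\,c_1\;\cdots\;(\Gamma\setminus\{c_{j-1}\})^*\,c_{j-1}\;(\Gamma\setminus\{c_j\})^*.$$

Each of its stars has $|\Gamma|-1$ letters.

**Lemma 3.** *If $u,x\in\Gamma^*$ and $u\not\le x$, then $x\in G_j(\Gamma,u)$ for some $1\le j\le|u|$.*

*Proof.* Mark the first $c_1$ in $x$, then the first $c_2$ after it, and so on. Since $u\not\le x$, the search fails at some $c_j$. Cutting $x$ at the $j-1$ marked letters shows that $x\in G_j(\Gamma,u)$. ∎

**Proposition 4.** *Let $L\subseteq\Sigma^*$ be any language, given by an oracle telling whether $L$ meets a given pattern. For every pattern $P$, one can compute a finite set $B(P)\subseteq L$ such that every word of $L\cap P$ has a subsequence in $B(P)$.*

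*Proof.* For $P=A_1\cdots A_n$, compute $B(P)$ as follows.

> 1. If $L\cap P=\emptyset$, return $\emptyset$.
> 2. Otherwise, enumerate the tuples $(w_1,\dots,w_n)\in A_1\times\dots\times A_n$ by increasing total length until $w=w_1\cdots w_n$ is in $L$. The oracle decides this, since a word is a pattern.
> 3. For each star $A_i=\Gamma^*$ and each $1\le j\le|w_i|$, let $P_{ij}$ be $P$ with $A_i$ replaced by $G_j(\Gamma,w_i)$. Return $\{w\}\cup\bigcup_{i,j}B(P_{ij})$.

We argue by induction on the rank of $P$. There is nothing to prove if $L\cap P=\emptyset$, and otherwise step 2 succeeds. Each $P_{ij}$ trades one star for stars with fewer letters, so it has smaller rank than $P$. The finitely many recursive calls therefore terminate and are correct. In particular, $B(P)$ is a finite subset of $L$.

Let $x\in L\cap P$, and write $x=x_1\cdots x_n$ with $x_i\in A_i$.

- If $w_i\le x_i$ for every $i$, then $w\le x$, and $w\in B(P)$.
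- If $w_i\not\le x_i$ for some $i$, then $A_i$ is a star, since a letter would force $w_i=x_i$. By Lemma 3, $x$ lies in some $P_{ij}$. Hence $x$ has a subsequence in $B(P_{ij})\subseteq B(P)$. ∎

**Example 5.** Let $L$ consist of the words over $\{a,b\}$ that have $ab$ or $bba$ as a subsequence. The computation of $B(\{a,b\}^*)$ runs as follows, with factors $\emptyset^*$ omitted.

```
{a,b}*             finds ab
 ├─ b*             misses L
 └─ b* a a*        finds bb·a·ε
     ├─ a a*       misses L
     └─ b a a*     misses L
```

## 4 A proof by shrinking stars

For part (b) we use two textbook facts: the minimal DFA of a regular expression is computable, and inclusion between languages of DFAs is decidable.

*Proof of Theorem 1.* Given a pattern $P$, form a $*$-product $\widehat P$ by erasing each $\emptyset^*$, replacing each other star $\Gamma^*$ by $({\downarrow}\Gamma)^*$, and replacing each letter $\sigma$ by $\sigma^?$. Factor by factor, we see that $P\subseteq\widehat P$ and that every word of $\widehat P$ is $\preceq_*$-below a word of $P$. As $U$ is upward-closed, it meets $P$ if and only if it meets $\widehat P$. We can thus apply Proposition 4 to $L=U$ and compute $B=B(\Sigma^*)$. Then

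$$U\;\subseteq\bigcup_{\sigma_1\cdots\sigma_m\in B}\Sigma^*\sigma_1\Sigma^*\cdots\sigma_m\Sigma^*\;\subseteq\;{\uparrow}B\;\subseteq\;U,\tag{1}$$

so all these sets are equal.

(a) By (1), $B$ is a finite basis of $U$. While it contains distinct words $b\preceq_* b'$, remove $b'$. This preserves ${\uparrow}B$ and leaves pairwise incomparable words, hence a minimal basis.

(b) Compute the minimal DFA of the regular expression in (1), together with the inclusion order on its states. These states are the residuals $q=\{v\mid uv\in U\}$ for $u\in\Sigma^*$. The transitions are $\delta(\sigma,q)=\{v\mid\sigma v\in q\}$, and $q$ is accepting when $\varepsilon\in q$. Condition 1 of a quasi-ordered automaton is then immediate.

Each residual is upward-closed because $U$ is. Hence $v\in q$ implies $\sigma v\in q$, which is condition 2. Likewise, if $\sigma\preceq\sigma'$ and $q\subseteq q'$, then $\sigma v\in q$ implies $\sigma'v\in q\subseteq q'$, which is condition 3. ∎

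## 5 Consequences for well quasi-orders and their quotients

We never assumed that $U$ has a finite basis or is regular. The two structure theorems mentioned in Section 2 therefore follow from the proof.

**Corollary 6** ([7], [8, 1]). *Over a finite quasi-ordered alphabet, every upward-closed language $U$ has a finite basis, and its complement is a finite union of $*$-products. This union is computable from the oracle of Theorem 1.*

*Proof.* The oracle was not required to be computable, so Theorem 1 gives every $U$ a finite basis.

Call a pattern *rejected* if the computation of $B(\Sigma^*)$ reaches it and returns at step 1. The case analysis of Proposition 4 applies to every word of $P$, whether or not it is in $L$. By the same induction, every word either has a subsequence in $B(\Sigma^*)$, and so lies in $U$, or lies in a rejected pattern. For rejected $P$, the $*$-product $\widehat P\supseteq P$ is disjoint from $U$. The complement of $U$ is therefore the union of these $\widehat P$. ∎

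Aristote's extension to finitely generated monoids follows by the reduction of [4], which we include for completeness.

**Corollary 7** ([4, Theorem 12]). *Let $e$ be a computable monotone surjection from $(\Sigma^*,\preceq_*)$ onto a quasi-ordered set $M$, for instance a monoid generated by $\Sigma$. Let $V\subseteq M$ be upward-closed. A finite basis of $V$ is computable from an oracle telling, for each $*$-product $P$, whether $V$ meets ${\downarrow}e[P]$.*

*Proof.* The language $e^{-1}[V]$ is upward-closed. It meets $P$ exactly when $V$ meets $e[P]$, or equivalently ${\downarrow}e[P]$. Theorem 1 thus computes a finite basis $B$ of $e^{-1}[V]$. Since $e$ is monotone and surjective, $e[B]$ is a basis of $V$. ∎

**Example 8.** Taking for $e$ the letter-counting map $\{a_1,\dots,a_k\}^*\to\mathbb N^k$ gives Valk and Jantzen's theorem. In this case one may start the recursion at $a_1^*\cdots a_k^*$. It then finds a point of $V$, freezes one free coordinate at a smaller value in every possible way, and recurses. This is the familiar inductive proof of Dickson's lemma.

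## 6 Conclusion and further work

The Valk-Jantzen lemma for words follows from greedy matching and one lexicographic induction. Theorem 1 is a computability statement, and we claim no gain in efficiency: the recursion may find redundant words, and it builds the automaton only at the end. Two directions seem worth pursuing.

- **Sharing between branches.** The recursive calls exchange no information, which keeps the proof short. It would be useful to know how many queries can be saved by reusing words and rejected patterns.
- **Trees.** Aristote [4] asks for a lighter treatment of tree orderings. Our method only needs to cover the part of a pattern that is not above a chosen element by finitely many smaller patterns. Such a cover may be easier to describe than exact complements and intersections of tree ideals.
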